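\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}

\title[Unbounded learning rates find global minima]{Backtracking Gradient Descent with unbounded learning rates finds global minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Gradient Descent (GD) $x_{n+1}=x_n-\delta_n\nabla f(x_n)$ with Armijo's condition is regarded as a local method. Truong suggested that unbounded learning rates $\delta_n$ might lead it to better minima. We prove that they can lead it to the global minimum.

We give a random rule, without memory and the same for all cost functions, for the value at which the backtracking starts. For a generic $C^3$ function on $\mathbb{R}^k$ with compact sublevels, and for every non-critical initial point, the resulting sequence converges almost surely to a global minimum. The expected number of steps to reach accuracy $\epsilon$ is $O(\log\log(1/\epsilon))$, with a constant depending on $f$. Every step follows the negative gradient and satisfies Armijo's condition. No noise is added to the iterates, and there are no restarts.

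The rule can respect any continuous bound $\delta_n\leq h(\|\nabla f(x_n)\|)$ with $\lim_{t\rightarrow 0}th(t)=\infty$, while no descent rule can succeed if $th(t)$ stays bounded. The result holds for Armijo constants $\alpha<1/2$ and fails for $\alpha>1/2$. We also prove that backtracking from a random step length is by itself enough to find the global minimum, if Armijo's condition is given a slowly vanishing slack.
\end{abstract}
\maketitle

This note takes up the question which motivates Truong's paper \cite{truong}: can unbounded learning rates take Gradient Descent to better minima? We keep the terminology of that paper, but the proofs below do not depend on it.

Let $f:\mathbb{R}^k\rightarrow\mathbb{R}$ be a differentiable cost function whose sublevels $\{f\leq b\}$ are compact, and put $f_*=\min f$. A GD process is a sequence $x_{n+1}=x_n-\delta_n\nabla f(x_n)$ with learning rates $\delta_n>0$. Given $0<\alpha,\beta<1$, Backtracking GD starts from a trial value of $\delta$ and multiplies it by $\beta$ until Armijo's condition \cite{armijo} holds:
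\begin{equation}
f(x-\delta\nabla f(x))-f(x)\leq-\alpha\delta\|\nabla f(x)\|^2.
\label{Armijo}
\end{equation}
In Unbounded Backtracking GD \cite{truong}, the learning rate may be as large as $h(\|\nabla f(x)\|)$, where $\lim_{t\rightarrow0}th(t)=0$. It is proved there that the convergence theorem of \cite{truong-nguyen} survives this change. That theorem only says that the limit is a critical point. Truong and Nguyen \cite{truong-nguyen2} later showed that if the limit is non-degenerate, then (\ref{Armijo}) forces the learning rates to be bounded after all.

More is now known about the limit. Versions of GD avoid strict saddle points \cite{lee,truong2,musat-boumal}, and long steps speed up convergence to degenerate minima \cite{davis}. Any local minimum of a smooth semialgebraic function is the limit of some GD process \cite{josz-ouyang}. Two works come closer to our question. Mohtashami, Jaggi and Stich \cite{mohtashami} show that a large constant learning rate finds the global minimum of certain functions which are one-point strongly convex away from a sharp local minimum. Ding, Feng and Lavaei \cite{ding} observe, for a class of control problems, that one can turn around near a local minimum and then jump close to the global one. Their path uses general descent directions, chosen with knowledge of the target. Guarantees for general landscapes have relied on exploring in directions other than the gradient, for example by Gaussian noise \cite{gelfand-mitter}. In this way Dong and Tong \cite{dong-tong} reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, exchanging the iterates of GD with those of a Langevin process. We will show that, for generic cost functions, the choice of positive learning rates within Armijo's condition already provides all the exploration which is needed.

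We say that a critical point $p$ of a $C^3$ function $f$ is {\it generic} if $\nabla^2f(p)$ has $k$ distinct non-zero eigenvalues and, for corresponding unit eigenvectors $e_1,\ldots,e_k$,
\begin{eqnarray*}
D^3f(p)(e_i,e_j,e_j)\neq0\quad\mbox{for all }i\neq j.
\end{eqnarray*}
We say that $f$ satisfies {\it condition (G)} if it is $C^3$, its sublevels are compact and all its critical points are generic. Each sublevel then contains finitely many critical points. Nothing is assumed about the number, position or depth of the local minima. Theorem \ref{TheoremGeneric} below justifies the word generic.

The new procedure reverses the growth condition on $h$ and makes the trial value random.

{\bf Randomised Unbounded Backtracking GD.} Fix $0<\alpha<1/2$ and $0<\beta<1$. Let $h:(0,\infty)\rightarrow(0,\infty)$ be continuous with $\lim_{t\rightarrow0}th(t)=\infty$, or let $h\equiv\infty$. Call $\delta>0$ {\it acceptable} at $x$ if (\ref{Armijo}) holds and $\delta\leq h(\|\nabla f(x)\|)$. Denote by $\mu_1(x)\leq\ldots\leq\mu_k(x)$ the eigenvalues of $\nabla^2f(x)$. At the point $x=x_n$, draw $\xi$ from the exponential distribution of mean $1$, and let $\Delta$ be one of the $k+2$ numbers
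\begin{eqnarray*}
\xi,\qquad\frac{\xi}{\|\nabla f(x)\|},\qquad\frac{1}{|\mu_i(x)|+\xi\|\nabla f(x)\|}\quad(i=1,\ldots,k),
\end{eqnarray*}
chosen uniformly. All draws are independent. We call these the {\it plain trial}, the {\it long trial} and the {\it $i$-th spectral trial}. Let $\delta_n$ be the largest acceptable number among $\Delta,\beta\Delta,\beta^2\Delta,\ldots$, and put
\begin{eqnarray*}
x_{n+1}=x_n-\delta_n\nabla f(x_n).
\end{eqnarray*}

Under (G) there are at most countably many critical points, and the conditional law of $\delta_n$ has no atoms. Hence, if $x_0$ is not critical, then almost surely no $x_n$ is critical, and $\{x_n\}$ is a well-defined Markov chain along which $f$ decreases. Put $w(x)=\min\{1,\|\nabla f(x)\|\}$. For an integer $N\geq1$, let $E_N$ be the event that there is $m\leq N$ with
\begin{eqnarray*}
f(x_m)\leq f(x_0)-1/N\quad\mbox{and}\quad w(x_n)\geq w(x_0)^N\mbox{ for all }n<m.
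\end{eqnarray*}
(The second requirement is included for use in Theorem \ref{TheoremSlack}.) Here is the main result.

\begin{theorem}
Assume that $f$ satisfies (G). Let $K\subset\mathbb{R}^k$ be compact, and let $\{x_n\}$ be constructed by Randomised Unbounded Backtracking GD from a non-critical point $x_0\in K$. Then, with constants independent of $x_0$:

1) If $K$ contains no global minimum of $f$, there is $N$ such that $\mathbb{P}(E_N)\geq1/N$.

2) There are $c,C>0$ such that for all $n$
\begin{eqnarray*}
\mathbb{P}\big(f(x_n)-f_*>\exp(-e^{cn})\big)\leq Ce^{-cn}.
\end{eqnarray*}
In particular, the expected number of steps until $f(x_n)-f_*\leq\epsilon$ is $O(\log\log(1/\epsilon))$ as $\epsilon\rightarrow0$.

3) Almost surely, $\{x_n\}$ converges to a global minimum of $f$.
\label{TheoremMain}
\end{theorem}

The mechanism is as follows. Close to a critical point the gradient is tiny, so Armijo's condition allows a jump to any region where $f$ is lower, provided that the negative gradient points at it. Near a local minimum, the gradient can be aimed in $k$ steps if it has a sizeable component along every eigenvector of the Hessian. The difficulty is that GD tends to lose such components, as has been known since Akaike \cite{akaike}. We recover them from the cubic terms of $f$.

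\begin{proof}
We begin with some standard estimates. If $S$ is a sublevel, then $\nabla^2f$ is bounded near $S$ and $h(\|\nabla f\|)$ is bounded away from $0$ on $S$. Hence there is $\delta_S>0$ such that every $\delta\leq\delta_S$ is acceptable at every non-critical point of $S$.

Near a critical point $p$ we use orthonormal coordinates $y=(y_1,\ldots,y_k)$ centred at $p$, in which $H=\nabla^2f(p)$ is diagonal with entries $\lambda_1<\ldots<\lambda_k$. Then
\begin{equation}
\nabla f(y)=Hy+Q(y)+o(\|y\|^2),\qquad Q_i(y)=\tfrac12D^3f(p)(e_i,y,y).
\label{Gradient}
\end{equation}
In particular $\|\nabla f(y)\|\asymp\|y\|$. By Weyl's inequality, $\mu_i(y)=\lambda_i+O(\|y\|)$. For $u\neq0$ put
\begin{eqnarray*}
\rho(u)=\frac{\sum_l\lambda_l^3u_l^2}{\sum_l\lambda_l^2u_l^2},
\end{eqnarray*}
which is a weighted mean of those $\lambda_l$ for which $u_l\neq0$. Taylor's formula gives, uniformly for bounded $\delta$,
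\begin{equation}
f(y-\delta\nabla f(y))-f(y)=-\delta\|\nabla f(y)\|^2\Big(1-\frac{\delta\rho(y)}{2}+O(\|y\|)\Big).
\label{Taylor}
\end{equation}
So if $y\rightarrow0$, $\delta$ is bounded and $\limsup\delta\rho(y)<2(1-\alpha)$, then $\delta$ is eventually acceptable. Note that $2(1-\alpha)>1$. Finally, if $\lambda_i>0$ and $\xi$ is bounded, the $i$-th spectral trial $\Delta$ and the point $y'=y-\Delta\nabla f(y)$ satisfy
\begin{equation}
\Delta=\frac1{\lambda_i}+O(\|y\|),\qquad y_l'=\Big(1-\frac{\lambda_l}{\lambda_i}\Big)y_l+O(\|y\|^2)\quad\mbox{for all }l.
\label{Spectral}
\end{equation}

1) For a non-critical point $x$, let $R(x)$ be the least $N$ such that the chain started at $x$ has $\mathbb{P}(E_N)\geq1/N$, with $R(x)=\infty$ if there is none. The events $E_N$ increase with $N$, so we must show that $R$ is bounded on the non-critical points of $K$.

Suppose not. Then $R\rightarrow\infty$ along a sequence converging to some $p\in K$. The point $p$ is critical, since otherwise a plain trial in $[\delta_S/2,\delta_S]$, for a sublevel $S\supset K$, would lower $f$ by a fixed amount with a fixed probability. We use the coordinates above and assume that $f(0)=0$, so that $f_*<0$.

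Call a sequence $y=y(\nu)$ of non-critical points {\it bad} if $y\rightarrow0$, $R(y)\rightarrow\infty$ and $y/\|y\|$ converges. The last limit, or any positive multiple of it, is the {\it direction} of the sequence. Bad sequences exist, and their subsequences are bad. We omit the index $\nu$, and all limits and $O$-terms refer to $\nu\rightarrow\infty$. We will reach a contradiction in five steps.

{\it Step 1: new bad sequences from old ones.} Let $y$ be bad, and let $J\subset(0,\infty)$ be a compact interval of positive length. Let $\Delta(\xi)$ be either the plain trial at $y$, or the $i$-th spectral trial with $\lambda_i>0$. Assume that, for large $\nu$, $\Delta(\xi)$ is acceptable for all $\xi\in J$. We claim that, along a subsequence, there are numbers $\xi(\nu)$ converging in $J$ such that $y'=y-\Delta(\xi(\nu))\nabla f(y)$ is bad.

Indeed, put $y'(\xi)=y-\Delta(\xi)\nabla f(y)$. This point has norm $O(\|y\|)$. As $\xi$ runs through $J$, it moves monotonically along a line with speed $\gtrsim\|y\|^2$. The inequality $w(y'(\xi))<w(y)^3$ implies $\|y'(\xi)\|\lesssim\|y\|^3$, so it holds only on a set of $\xi$ of measure $O(\|y\|)$. Let $J'$ be the rest of $J$. For large $\nu$, the procedure selects the given type of trial and some $\xi\in J'$ with probability at least a constant $c_0>0$. If $R(y'(\xi))\leq N$ for all $\xi\in J'$, then by the Markov property the chain started at $y$ has $\mathbb{P}(E_{3N})\geq c_0/N$, and hence $R(y)\leq\max\{3N,\lceil N/c_0\rceil\}$. Since $R(y)\rightarrow\infty$, we get $\sup_{\xi\in J'}R(y'(\xi))\rightarrow\infty$. The claim follows by choosing $\xi(\nu)\in J'$ accordingly and passing to a subsequence.

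By (\ref{Taylor}) and (\ref{Spectral}), we therefore have the following moves on a bad sequence with direction $u$. In each of them we choose $J$, but we have no control of $\xi(\nu)\in J$.

Move $A$. If $t\rho(u)<2(1-\alpha)$ for all $t\in J$, plain trials give a bad sequence $y'$, with learning rates converging to some $t\in J$. Its direction is $(I-tH)u$, provided that this vector is not zero.

Move $B_i$. If $\lambda_i>0$ and $u_l=0$ for all $l>i$, then $\rho(u)/\lambda_i\leq1$. So for any $J$, the $i$-th spectral trials give a bad sequence $y'$ satisfying (\ref{Spectral}).

{\it Step 2: if $u$ is the direction of a bad sequence, then $f(-sHu)\geq0$ for all $s>0$.} Suppose not, and note that $\nabla f(y)/\|\nabla f(y)\|\rightarrow Hu/\|Hu\|$. Then there are $\eta>0$ and an interval $J$ as above such that, for large $\nu$,
\begin{eqnarray*}
f\Big(y-\xi\frac{\nabla f(y)}{\|\nabla f(y)\|}\Big)\leq-2\eta\quad\mbox{for all }\xi\in J.
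\end{eqnarray*}
These long trials eventually satisfy (\ref{Armijo}), because $f(y)-\alpha\xi\|\nabla f(y)\|\rightarrow0$. They are eventually at most $h(\|\nabla f(y)\|)$, because $th(t)\rightarrow\infty$. Thus a single step lowers $f$ by $\eta$ with probability bounded away from $0$. Hence $R(y)$ is eventually bounded, a contradiction.

{\it Step 3: reduction to an axis.} Let $j$ be the smallest index such that some bad sequence has a direction $u$ with $u_j\neq0$, and take such a sequence. Apply $B_k,B_{k-1},\ldots$, going down through all $i>j$ for which $\lambda_i>0$. By (\ref{Spectral}), the move $B_i$ multiplies $y_j$ by a factor tending to $1-\lambda_j/\lambda_i\neq0$, so it does not change the order of magnitude of $\|y\|$. It makes the $i$-th coordinate $O(\|y\|^2)$, and the later moves keep it so. In particular, each move is allowed when its turn comes.

If $\lambda_j<0$, the final direction $u$ lies in the span of the eigenvectors with negative eigenvalues. So does $Hu$, and $f(-sHu)<0$ for small $s>0$, contrary to Step 2. Hence $\lambda_j>0$. By the minimality of $j$, we have obtained a bad sequence $y$ with direction $\pm e_j$, and it has $y_l=O(\|y\|^2)$ for $l>j$.

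The same estimate holds for $l<j$. Otherwise, along a subsequence, $\max_{l<j}|y_l|/\|y\|^2\rightarrow\infty$. Applying $B_j$ would give a bad sequence $y'$ with $y_l'=O(\|y\|^2)$ for $l\geq j$ and $\max_{l<j}|y_l'|/\|y\|^2\rightarrow\infty$. Its direction would contradict the minimality of $j$. So, after passing to a subsequence, there is a fixed vector $z$ with $z_j=0$ such that
\begin{eqnarray*}
y=re_j+r^2z+o(r^2),\qquad r=y_j.
\end{eqnarray*}

{\it Step 4: recovering all coordinates.} Put $q_i=Q_i(e_j)$. By (G), $q_i\neq0$ for $i\neq j$. For these $i$ consider the polynomials
\begin{eqnarray*}
P_i(t)=\Big(1-\frac{\lambda_i}{\lambda_j}\Big)\big((1-t\lambda_i)z_i-tq_i\big)-\frac{q_i}{\lambda_j}(1-t\lambda_j)^2.
\end{eqnarray*}
The coefficient of $t^2$ is $-q_i\lambda_j\neq0$. Hence we can choose $J\subset(0,1/\lambda_j)$ containing no root of any $P_i$. Since $\rho(\pm e_j)=\lambda_j$, Move $A$ applies. By (\ref{Gradient}), it gives $t\in J$ and a bad sequence $y'$ with
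\begin{eqnarray*}
r':=y_j'&=&(1-t\lambda_j)r+o(r),\\
y_i'&=&r^2\big((1-t\lambda_i)z_i-tq_i+o(1)\big)\qquad(i\neq j).
\end{eqnarray*}
We have $r'\mu_j(y')-\partial_jf(y')=O(r'^2)$ and $\|\nabla f(y')\|=(\lambda_j+o(1))|r'|$. Passing to a subsequence, we may assume that
\begin{eqnarray*}
\frac{r'\mu_j(y')-\partial_jf(y')}{r'\|\nabla f(y')\|}\rightarrow a\in\mathbb{R}.
\end{eqnarray*}
Now apply $B_j$ with an interval which does not contain $-a$. Let $y''$ be the resulting bad sequence, and let $\xi^*\neq-a$ be the limit of $\xi=\xi(\nu)$. The learning rates tend to $1/\lambda_j$, so (\ref{Gradient}) gives $y_i''=r^2(P_i(t)+o(1))$ for $i\neq j$. Moreover,
\begin{eqnarray*}
y_j''=\frac{r'\mu_j(y')-\partial_jf(y')+\xi r'\|\nabla f(y')\|}{\mu_j(y')+\xi\|\nabla f(y')\|}=r'|r'|\,(a+\xi^*+o(1)).
\end{eqnarray*}
All coordinates of $y''$ are therefore of exact order $r^2$, and its direction $u$ has no zero coordinate. By the minimality of $j$ we get $j=1$, so all $\lambda_i$ are positive.

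{\it Step 5: aiming.} For ${\bf t}=(t_1,\ldots,t_k)\in(0,\infty)^k$ and $0\leq i\leq k$, put
\begin{eqnarray*}
u^{(i)}({\bf t})=\prod_{l>i}(I-t_lH)\,u.
\end{eqnarray*}
Let ${\bf t}^0=(1/\lambda_1,\ldots,1/\lambda_k)$. For $i\geq1$, the first coordinate of $u^{(i)}({\bf t}^0)$ is not zero, and the coordinates beyond the $i$-th vanish. Thus $\rho(u^{(i)}({\bf t}^0))\leq\lambda_i$. By continuity, on an open neighbourhood $V$ of ${\bf t}^0$,
\begin{equation}
u^{(i)}({\bf t})\neq0\quad\mbox{and}\quad t_i\,\rho(u^{(i)}({\bf t}))<2(1-\alpha)\qquad(1\leq i\leq k).
\label{Aim}
\end{equation}
The map $u^{(0)}$ vanishes at ${\bf t}^0$. Its Jacobian matrix there is diagonal, with non-zero entries $-\lambda_iu_i\prod_{l\neq i}(1-\lambda_i/\lambda_l)$. Hence $u^{(0)}(V)$ is a neighbourhood of $0$.

Let $\Omega$ be the set of vectors $v$ such that $f(-sHv)<0$ for some $s>0$. It is open and does not contain $0$. It contains all positive multiples of $-H^{-1}x_*$, where $x_*$ is a global minimum. So there is a product $J_1\times\ldots\times J_k\subset V$ of compact intervals of positive length which $u^{(0)}$ maps into $\Omega$. By (\ref{Aim}), we may apply Move $A$ to $y''$ with $J_k,J_{k-1},\ldots,J_1$ in turn. We obtain a bad sequence whose direction lies in $\Omega$. This contradicts Step 2 and proves 1).

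2) We now assume that $f_*=0$, and let $S$ be a sublevel containing $K$. Fix a small $b>0$, and apply 1) to $S\cap\{f\geq b\}$. As long as $f(x_n)>b$, each block of $N$ steps lowers $f$ by at least $1/N$ with conditional probability at least $1/N$. A bounded number of such blocks in a row brings the sequence into $\{f\leq b\}$, where it stays. By the Markov property, there are $c_1,C_1>0$ with
\begin{equation}
\mathbb{P}(f(x_n)>b)\leq C_1e^{-c_1n}.
\label{Entrance}
\end{equation}

The set $\{f\leq b\}$ lies within distance $O(\sqrt b)$ of the finitely many global minima, and on it $f\asymp\|\nabla f\|^2$. There (\ref{Armijo}) gives $\alpha\delta_n\|\nabla f(x_n)\|^2\leq f(x_n)$, as in \cite{truong-nguyen2}, and so
\begin{equation}
\|x_{n+1}-x_n\|\lesssim\sqrt{f(x_n)}.
\label{Length}
\end{equation}
Hence, for $b$ small, a sequence in $\{f\leq b\}$ stays near one global minimum. We centre our coordinates there, so that $f(y)\asymp\|y\|^2$.

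Call a block of $k$ steps a {\it sweep} if its trials are the spectral ones with indices $k,k-1,\ldots,1$, each with $\xi\leq1$. Suppose that a sweep starts at $x\in\{f\leq b\}$, and put $r=\|x\|$. Since $f$ decreases, all points of the sweep have norm $O(r)$. Assume that the trials with indices greater than $i$ were acceptable, and that they led to $y$. By (\ref{Spectral}), $y_l=O(r^2)$ for $l>i$. If $\|y\|\geq Mr^2$, then $\rho(y)\leq\lambda_i+O(M^{-2})$. For $M$ large and $b$ small, (\ref{Taylor}) then shows that the $i$-th trial is acceptable too. Thus either some point of the sweep has norm less than $Mr^2$, or all $k$ trials are acceptable and the last point has norm $O(r^2)$. In both cases the final value of $f$ is $O(f(x)^2)$. We choose $b\leq1/e$ so small that this is at most $f(x)^{3/2}$.

Disjoint blocks are sweeps independently, with probability $\kappa=((1-e^{-1})/(k+2))^k$. By (\ref{Entrance}) and Hoeffding's inequality, the following holds outside an event of probability exponentially small in $n$: we have $f(x_{\lceil n/2\rceil})\leq b$, and at least $\kappa n/(4k)$ disjoint sweeps occur between the times $\lceil n/2\rceil$ and $n$. Then $f(x_n)\leq\exp(-(3/2)^{\kappa n/(4k)})$, which proves the inequality in 2). For $n\geq c^{-1}\log\log(1/\epsilon)$ it gives $\mathbb{P}(f(x_n)>\epsilon)\leq Ce^{-cn}$. Summing over $n$ gives the bound on the expected number of steps.

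3) By 2) and the Borel--Cantelli lemma, almost surely $f(x_n)-f_*\leq\exp(-e^{cn})$ for all large $n$. By (\ref{Length}), $\sum_n\|x_{n+1}-x_n\|<\infty$. So $\{x_n\}$ converges, and $f$ takes the value $f_*$ at the limit.
\end{proof}

{\bf Remarks.} The Hessian is used only to propose learning rates. The proof needs only that the functions $\mu_i$ are Borel, and that $\mu_i(x)=\lambda_i+O(\|x-p\|)$ near each critical point $p$. So one may instead use the eigenvalues of the symmetrised matrix of difference quotients of $\nabla f$, with increment $\|\nabla f(x)\|$. The procedure then needs only values of $f$, and $k+1$ gradients per step.

Two ingredients are known for quadratic functions. It is classical that the learning rates $1/\lambda_i$ give finite termination, see \cite{fletcher}, and the sweeps exploit this. The linear algebra of Step 5, apart from Armijo's condition, is in the spirit of the near-controllability of the systems $x_{n+1}=(I+t_nB)x_n$, see \cite{tie}. The idea of jumping from the vicinity of a local minimum appears in \cite{ding}, as mentioned above.

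It is noted in \cite{truong} that convergence forces $\delta_n\|\nabla f(x_n)\|\rightarrow0$. This is true for our sequence as well, since only finitely many big jumps occur. It restricts the steps which are eventually taken, but not the bound $h$ on the steps which may be tried.

The constants in Theorem \ref{TheoremMain} depend on $f$, and our proof gives no estimate for them. They can be very large: any method based on local information needs, in the worst case, a number of evaluations exponential in $k$ to find a narrow well \cite{nemirovski-yudin}.

The next result, a standard transversality argument, shows that (G) is obtained from any sufficiently smooth function with compact sublevels by an arbitrarily small random perturbation.

\begin{theorem}
Let $f:\mathbb{R}^k\rightarrow\mathbb{R}$ be $C^4$ with compact sublevels, and let $\mathcal{P}$ be the space of polynomials on $\mathbb{R}^k$ of degree at most $3$. Then $f_P(x)=f(x)+e^{-\|x\|^2}P(x)$ satisfies (G) for Lebesgue almost every $P\in\mathcal{P}$.
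\label{TheoremGeneric}
\end{theorem}
\begin{proof}
The perturbation is bounded, so the sublevels remain compact. Let $Z\subset\mathcal{P}$ consist of the polynomials for which $0$ is a non-generic critical point. It is semialgebraic, by the Tarski--Seidenberg theorem. It has empty interior in the space of polynomials without linear terms, as one sees by perturbing first the quadratic part and then the cubic part. So $Z$ is a finite union of manifolds of dimension at most $\dim\mathcal{P}-k-1$.

Given $x\in\mathbb{R}^k$ and $T\in\mathcal{P}$, there is exactly one $P=P(x,T)$ such that $f_P(x+v)=T(v)+o(\|v\|^3)$. It is the Taylor polynomial of order $3$ at $x$ of the function $y\mapsto e^{\|y\|^2}(T(y-x)-f(y))$. Since $f$ is $C^4$, the map $(x,T)\mapsto P(x,T)$ is $C^1$. The exceptional polynomials form the image of $\mathbb{R}^k\times Z$, whose dimension is less than $\dim\mathcal{P}$. This image has measure zero.
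\end{proof}

In particular, for {\it every} such $f$ and every $\epsilon>0$, we can draw $P$ once, uniformly among the polynomials with $\sup|f_P-f|\leq\epsilon/2$, and run the procedure on $f_P$. Almost surely it converges to a point where $f\leq f_*+\epsilon$.

We next ask whether the long trials alone can suffice. They do if Armijo's condition is relaxed by a term tending to $0$. Line searches of this kind are studied in \cite{sachs-sachs,grapiglia-sachs}, where the guarantees concern critical points. Experiments indicate that they can escape from non-global minima \cite{grapiglia-sachs,chauvaux}. For the following version we prove that the escape always takes place.

{\bf Unbounded Backtracking GD with slack.} Fix $0<\alpha<1/2$, $0<\beta<1$, a non-critical point $x_0$ and a number $F>f(x_0)$. Fix a non-increasing sequence $\tau_n\in(0,1)$ such that $\tau_n\rightarrow0$ and $n\tau_n^A\rightarrow\infty$ for every $A>0$, for example $\tau_n=1/\log(n+3)$. Let $\xi_n$ be independent exponential variables of mean $1$. Let $\delta_n$ be the largest $\delta$ in $\{\beta^m\xi_n/\|\nabla f(x_n)\|:~m=0,1,2,\ldots\}$ such that
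\begin{equation}
f(x_n-\delta\nabla f(x_n))-f(x_n)\leq-\alpha\delta\|\nabla f(x_n)\|^2+\tau_n(F-f(x_n)),
\label{Slack}
\end{equation}
and put $x_{n+1}=x_n-\delta_n\nabla f(x_n)$. We call the last term of (\ref{Slack}) the slack. This procedure uses one gradient per step.

\begin{theorem}
Assume that $f$ satisfies (G), and let $\{x_n\}$ be constructed by Unbounded Backtracking GD with slack. Then almost surely $\lim_{n\rightarrow\infty}f(x_n)=f_*$. In particular, if $f$ has only one global minimum, then $\{x_n\}$ converges to it almost surely.
\label{TheoremSlack}
\end{theorem}
\begin{proof}
By (\ref{Slack}) and induction,
\begin{equation}
F-f(x_{n+1})\geq(1-\tau_n)(F-f(x_n))>0.
\label{Ceiling}
\end{equation}
So the slack is positive, the backtracking stops, and the sequence stays in $S=\{f\leq F\}$. As before, almost surely no $x_n$ is critical. Fix $b\in(f_*,F)$ which is not a critical value. We prove two statements.

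i) {\it There are non-random $n_b$ and $\gamma>0$ such that $F-f(x_n)\geq\gamma$ for all $n$, and such that $f(x_n)\leq b$ implies $f(x_{n+1})\leq b$ for $n\geq n_b$.}

For each $x\in S$ there is a critical value $v\leq F$ with $|f(x)-v|\lesssim\|\nabla f(x)\|^2$. This follows from non-degeneracy near the critical points in $S$, and from compactness elsewhere. Suppose that $f(x_{n+1})>f(x_n)$. Then (\ref{Armijo}) fails, so $\delta_n>\delta_S$, and (\ref{Slack}) gives $\alpha\delta_S\|\nabla f(x_n)\|^2\leq\tau_n(F-f(x_n))$. Hence
\begin{eqnarray*}
|f(x_n)-v|\lesssim\tau_n(F-f(x_n))
\end{eqnarray*}
for some critical value $v\leq F$. For large $n$ this excludes $v=F$. Also $f(x_{n+1})-f(x_n)\leq\tau_n(F-f_*)$. So for large $n$, the value of $f$ can increase only when $f(x_n)$ and $f(x_{n+1})$ are both within $O(\tau_n)$ of one of the finitely many critical values below $F$. This gives $n_b$. It also gives $F'<F$ such that $f(x_{n+1})\leq\max\{f(x_n),F'\}$ from some non-random time on. Together with (\ref{Ceiling}) for the earlier times, this gives $\gamma$.

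ii) {\it There are $N$ and $A_1$ such that the following holds for all small $\sigma>0$. Suppose that the current point $x$ has $f(x)\geq b$, and that $\gamma\tau_n\geq\sigma$ during the next $N+1$ steps. Then, with probability at least $\sigma^{A_1}$, one of these steps reaches $\{f\leq f(x)-1/(2N)\}$.}

Choose $b'\in(f_*,b)$, and let $N$ be given by part 1) of Theorem \ref{TheoremMain} for $K=\{b'\leq f\leq F+1\}$ and $h\equiv\infty$. We first plan a path from $z_0=x$. If $x$ is at distance less than $\sigma$ from a critical point $p$, the first step follows $-\nabla f(x)$ to the point $z$ with $\|z-p\|=\sigma$. Otherwise we omit this step and put $z=x$. For small $\sigma$, in both cases $z\in K$, $w(z)\geq\sigma^2$ and $f(z)\leq f(x)+O(\sigma^2)$. The event $E_N$ has positive probability for the chain of Theorem \ref{TheoremMain} started at $z$, and we continue along any one path which realises it.

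We obtain points $z_0,\ldots,z_m$ in $\{f\leq F+1\}$, with $m\leq N+1$, such that
\begin{eqnarray*}
z_{l+1}=z_l-s_l\frac{\nabla f(z_l)}{\|\nabla f(z_l)\|},\qquad f(z_m)\leq f(x)-\frac1N+O(\sigma^2),
\end{eqnarray*}
and $\|\nabla f(z_l)\|\geq\sigma^{2N}$ for $1\leq l<m$. Here $0<s_l\leq D$, the diameter of $\{f\leq F+1\}$. The function
\begin{eqnarray*}
\Phi(z,z')=f(z')-f(z)+\alpha\|z'-z\|\,\|\nabla f(z)\|
\end{eqnarray*}
is Lipschitz on bounded sets, and $\Phi(z_l,z_{l+1})\leq O(\sigma^2)$ for all $l<m$.

Put $\epsilon=\sigma^{3N^2+2N+1}$. With probability at least $(e^{-D-1}\epsilon)^{N+1}\geq\sigma^{A_1}$, for a suitable $A_1$, the next $m$ exponential variables fall in the respective intervals $[s_l,s_l+\epsilon]$. Let $z_0'=x,z_1',\ldots,z_m'$ be the points obtained by using these step lengths without backtracking, and put $d_l=\|z_l'-z_l\|$. Let $L$ be a Lipschitz constant for $\nabla f$ on a ball containing the $1$-neighbourhood of $\{f\leq F+1\}$. For non-zero vectors we have $\|v/\|v\|-v'/\|v'\|\,\|\leq2\|v-v'\|/\|v\|$. Hence $d_1\leq\epsilon$ and
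\begin{eqnarray*}
d_{l+1}\leq\epsilon+(1+2LD\sigma^{-2N})d_l\leq\epsilon+\sigma^{-3N}d_l\qquad(1\leq l<m).
\end{eqnarray*}
By induction, $d_l\leq l\epsilon\sigma^{-3N(l-1)}\leq(N+1)\sigma^{2N+1}$. For small $\sigma$, this bound also keeps $z_l'$ in the ball and non-critical for $l<m$, as the induction requires. Therefore $\Phi(z_l',z_{l+1}')\leq O(\sigma^2)\leq\sigma$, which by i) is at most the slack. So every trial satisfies (\ref{Slack}), the points $z_l'$ are the actual iterates, and $f(z_m')\leq f(x)-1/(2N)$. This proves ii).

Now apply ii) at most $\lceil2N(F-f_*)\rceil$ times in a row, using the strong Markov property. We find $N'$ and $A$ with the following property. If $n$ is large and $\sigma=\gamma\tau_n$, then each block of $N'$ steps before time $n$ visits $\{f\leq b\}$ with conditional probability at least $\sigma^A$. By i),
\begin{eqnarray*}
\mathbb{P}\Big(\sup_{m\geq n}f(x_m)>b\Big)\leq\big(1-(\gamma\tau_n)^A\big)^{\lfloor(n-n_b)/N'\rfloor},
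\end{eqnarray*}
and this tends to $0$ because $n\tau_n^A\rightarrow\infty$. Thus $\limsup_nf(x_n)\leq b$ almost surely. It remains to let $b$ decrease to $f_*$ along a sequence of non-critical values.
\end{proof}

Our last result shows that the growth of $h$, the restriction on $\alpha$ and the slack are all needed. Part 1) is a variant of the Capture Theorem in \cite{bertsekas}. With $D=0$, it shows that every strict local minimum traps the procedure of \cite{truong}, however flat that minimum is.

\begin{theorem}
1) Assume that $D=\limsup_{t\rightarrow0}th(t)$ is finite. Let $f$ be $C^1$, and assume that for some $D'>D$ we have $f(x)>f(p)$ whenever $0<\|x-p\|\leq D'$. Then $p$ has arbitrarily small neighbourhoods which no GD process with $f(x_{n+1})\leq f(x_n)$ and $\delta_n\leq h(\|\nabla f(x_n)\|)$ can leave.

2) Let $1/2<\alpha<1$. There are a function $f$ on $\mathbb{R}^2$ satisfying (G) and a non-empty open set of initial points from which every GD process satisfying (\ref{Armijo}) has $\inf_nf(x_n)>f_*$.

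3) Let $2\beta(1-\alpha)>1$. There are a function $f$ on $\mathbb{R}^2$ satisfying (G) and a non-empty open set of initial points from which the procedure of Theorem \ref{TheoremSlack}, run with $\tau_n\equiv0$, converges to a non-global minimum with positive probability.
\label{TheoremSharp}
\end{theorem}
\begin{proof}
1) The sets $U_\epsilon=\{x:~\|x-p\|\leq D',~f(x)<f(p)+\epsilon\}$ are neighbourhoods of $p$, and they shrink to $p$ as $\epsilon\rightarrow0$. Since $\nabla f(p)=0$, for small $\epsilon$ every non-critical $x\in U_\epsilon$ satisfies $\|x-p\|+\|\nabla f(x)\|h(\|\nabla f(x)\|)\leq D'$. So the next point is again in $U_\epsilon$.

2) and 3) Let $(a,b)=(1,2)$ for part 2) and $(a,b)=(2,1)$ for part 3). Start from $(\lambda_1y_1^2+\lambda_2y_2^2)/2$, with $0<\lambda_1<\lambda_2<2\lambda_1$. We take $\lambda_2/\lambda_1$ so close to $1$ that
\begin{eqnarray*}
2(1-\alpha)\lambda_2<\lambda_1\mbox{ in part 2)},\qquad2\beta(1-\alpha)\lambda_1>\lambda_2\mbox{ in part 3)}.
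\end{eqnarray*}
Subtract a smooth bump function which is supported in a closed disc $W\subset\{|y_b|>3|y_a|\}$ and is large enough to make the minimum negative. Then perturb slightly by Theorem \ref{TheoremGeneric}. After a small isometric change of coordinates and the addition of a constant, we obtain $f$ satisfying (G), with $f_*<0=f(0)$, with $f>0$ outside $W\cup\{0\}$, and with $\nabla^2f(0)$ diagonal. The strict inequalities above for $W$ and for the eigenvalues persist.

Let $\Gamma=\{|y_b|\leq|y_a|\}$ and $U=\{f<\epsilon\}\setminus W$. The set $U$ shrinks to $0$ as $\epsilon\rightarrow0$, and the terms $o(1)$ below refer to this limit. Let $y\in\Gamma\cap U$, $y\neq0$. For small $\epsilon$ we have $|\partial_bf(y)|\leq2|\partial_af(y)|$, so the line through $y$ in the direction $\nabla f(y)$ misses $W$. Hence a step satisfying (\ref{Armijo}) ends in $U$. It has $\alpha\delta\|\nabla f(y)\|^2\leq f(y)$, so $\delta$ is bounded. By (\ref{Taylor}), condition (\ref{Armijo}) implies $\delta\leq(2(1-\alpha)+o(1))/\lambda_1$, and it is implied by $\delta\leq(2(1-\alpha)-o(1))/\lambda_2$.

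In part 2), it follows that $\delta<1/\lambda_2$. In part 3), assume that $\xi\geq2\|\nabla f(y)\|/\lambda_1$. Then the trial is rejected, so for the chosen learning rate $\delta$ the number $\delta/\beta$ violates (\ref{Armijo}), and hence $\delta>1/\lambda_1$. In both cases $|1-\delta\lambda_a|-|1-\delta\lambda_b|=\delta(\lambda_2-\lambda_1)$. By (\ref{Gradient}), the next point $y'$ satisfies
\begin{eqnarray*}
|y_a'|-|y_b'|\geq\delta\big((\lambda_2-\lambda_1)|y_a|-O(\|y\|^2)\big)\geq0.
\end{eqnarray*}
Thus $y'\in\Gamma\cap U$, and this proves 2).

In part 3), $\delta>1/\lambda_1$ and (\ref{Armijo}) also give $f(y')\leq\theta^2f(y)$ for a constant $0<\theta<1$. So if $x_0\in\Gamma\cap U$, we have $\|\nabla f(x_n)\|\leq C\theta^n$ as long as the assumption on $\xi$ has held at all earlier steps. By induction, it holds at every step on the event that $\xi_n\geq2C\theta^n/\lambda_1$ for all $n$. This event has probability $\exp(-\sum_n2C\theta^n/\lambda_1)>0$, and on it $x_n\rightarrow0$.
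\end{proof}

Condition (G) cannot be weakened to the Morse condition either. Take a Morse function which equals $\|x\|^2$ outside a small ball far from $0$, and which is negative somewhere in that ball. If $k\geq2$, the lines through $0$ which miss the ball fill a set with non-empty interior, and no choice of learning rates can leave such a line. We do not know the exact class of cost functions for which Theorem \ref{TheoremMain} holds, nor what happens at the borderline value $\alpha=1/2$.

\begin{thebibliography}{99}

\bibitem{akaike} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959), 1--16.

\bibitem{armijo} L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math. 16 (1966), 1--3.

\bibitem{bertsekas} D. P. Bertsekas, Nonlinear programming, 2nd edition, Athena Scientific, 1999.

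\bibitem{chauvaux} R. Chauvaux, Numerical performance of non-monotone line searches on unconstrained global optimization problems, Master's thesis, \'Ecole polytechnique de Louvain, 2023.

\bibitem{davis} D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

\bibitem{ding} Y. Ding, H. Feng and J. Lavaei, Aggressive local search for constrained optimal control problems with many local minima, arXiv:1903.08634.

\bibitem{dong-tong} J. Dong and X. T. Tong, Replica exchange for non-convex optimization, arXiv:2001.08356.

\bibitem{fletcher} R. Fletcher, A limited memory steepest descent method, Math. Program. 135 (2012), 413--436.

\bibitem{gelfand-mitter} S. B. Gelfand and S. K. Mitter, Recursive stochastic algorithms for global optimization in $\mathbb{R}^d$, SIAM J. Control Optim. 29 (1991), 999--1018.

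\bibitem{grapiglia-sachs} G. N. Grapiglia and E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, Numer. Algorithms 87 (2021), 779--796.

\bibitem{josz-ouyang} C. Josz and W. Ouyang, Reachability of gradient descent, arXiv:2509.12165.

\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, Conference on Learning Theory (2016), 1246--1257.

\bibitem{mohtashami} A. Mohtashami, M. Jaggi and S. U. Stich, Special properties of gradient descent with large learning rates, arXiv:2205.15142.

\bibitem{musat-boumal} A.-A. Mu\c{s}at and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.

\bibitem{nemirovski-yudin} A. S. Nemirovsky and D. B. Yudin, Problem complexity and method efficiency in optimization, Wiley, 1983.

\bibitem{sachs-sachs} E. W. Sachs and S. M. Sachs, Nonmonotone line searches for optimization algorithms, Control and Cybernetics 40 (2011), no. 4.

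\bibitem{tie} L. Tie, K.-Y. Cai and Y. Lin, On uncontrollable discrete-time bilinear systems which are ``nearly'' controllable, IEEE Trans. Automat. Control 55 (2010), 2853--2858.

\bibitem{truong} T. T. Truong, Backtracking Gradient Descent allowing unbounded learning rates, arXiv:2001.02005.

\bibitem{truong2} T. T. Truong, Convergence to minima for the continuous version of Backtracking Gradient Descent, arXiv:1911.04221.

\bibitem{truong-nguyen} T. T. Truong and T. H. Nguyen, Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning, arXiv:1808.05160.

\bibitem{truong-nguyen2} T. T. Truong and T. H. Nguyen, Asymptotic behaviour of learning rates in Armijo's condition, arXiv:2007.03618.

\end{thebibliography}
\end{document}
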